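\documentclass[twocolumn,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\F}{\mathbf{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{Field Dependence of Nested Linear Code Pairs\\ at Positive Leakage Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nested pair of linear codes of length $n$ gives a ramp secret sharing scheme with one field symbol per share. Once a positive rate of leakage is tolerated, the best asymptotic RGHW (relative generalized Hamming weight) of such a pair is known to be the same over all finite fields. We ask whether this tolerance makes the field irrelevant for the access structure of every pair. We show that the RGHW hierarchies of any pair and of its dual can be reproduced over every finite field up to $O(\sqrt n)$ leaked symbols. Nevertheless the answer is negative. There is an absolute constant $\epsilon>0$ such that, for every prime power $Q$, some arbitrarily long pairs have access structures that pairs over $\F_q$ approximate with vanishing error rate if $q$ is a power of $Q$, and cannot approximate with error rate below $\epsilon$ otherwise. For some pairs, an error rate below $\epsilon$ requires a field of size $2^{2^{n^{1-o(1)}}}$.
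\end{abstract}

\section{Introduction}
Nested linear codes $C_2\subset C_1\subset\F_q^n$ define a ramp secret sharing scheme \cite{chen07}, and Kurihara et al.\ \cite{kurihara12} described its worst-case leakage by the relative generalized Hamming weight (RGHW) of Luo et al.\ \cite{luo05}. Matsumoto \cite{matsumoto14} introduced the metric $\delta_q(\tau,R_1,R_2)$, the best normalized $n\tau$-th RGHW of long pairs with rates $R_1$ and $R_2$. He proved that it equals $1+\tau-R_1$ for $0<\tau\le R_1-R_2$. This value does not involve $q$. Geil et al.\ \cite[Theorem 4]{geil15} attained it for a pair and its dual at once. So a threshold ramp scheme, which usually needs a large field, can be imitated by binary codes when an arbitrarily small rate of information may leak or be missing.

It is natural to ask whether the same holds for every pair. Given $\epsilon>0$, can the access structure of any long pair be realized, up to $\epsilon n$ symbols, by a pair over a field whose size depends only on $\epsilon$?

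Exact realization is closely related to matroid representation \cite{brickell91}, where the field is well known to matter \cite{oxley11}. Bell et al.\ \cite{bell18} bounded the size of the smallest field that represents a matroid, but they do not allow errors in the ranks. Characteristic-dependent rank inequalities \cite{blasiak11,dougherty15} do tolerate errors proportional to $n$, but they cannot separate two fields of the same characteristic. We know of no earlier bound on the error rate that stays away from zero when the field grows within the right characteristic.

We begin with two results in favor of a positive answer. By Theorem \ref{th:hier}, the RGHW hierarchies of a pair and its dual are constrained only by monotonicity and the Singleton bound. This holds exactly over large fields, and up to $O(\sqrt n)$ leaked symbols over every field. By Theorem \ref{th:classes}, the prime field suffices asymptotically when the participants fall into a bounded number of classes of interchangeable members.

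Our main result, Theorem \ref{th:main}, is that the answer is negative in general. For every $Q$, some access structures can be approximated within an absolute constant error rate only by pairs over fields containing $\F_Q$. Theorem \ref{th:double} shows, with the help of the proofs of proximity in \cite{bghsv06}, that the forced field can have size $2^{2^{n^{1-o(1)}}}$. All our results concern nested pairs, that is, linear schemes with one symbol per share.

\section{Preliminaries}
A \emph{pair} means linear codes $C_2\subset C_1\subset\F_q^n$. We write $k_j=\dim C_j$ and call $\ell=k_1-k_2$ the codimension. For $I\subseteq[n]=\{1,\ldots,n\}$, let $V_I$ be the space of vectors supported in $I$, and let $P_I$ be the projection to the coordinates in $I$. The $t$-th RGHW $M_t(C_1,C_2)$ is the least $|I|$ with
\[
\dim C_1\cap V_I-\dim C_2\cap V_I\ge t .
\]
It is strictly increasing in $t$ and satisfies the Singleton bound $M_t\le n-k_1+t$ \cite{luo05}. The shares in $A\subseteq[n]$ reveal
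\begin{equation}
\Delta(A)=\dim P_AC_1-\dim P_AC_2 \label{eq:leak}
\end{equation}
of the $\ell$ secret symbols \cite{kurihara12}.

Vectors $g_1,\ldots,g_n$ and a subspace $W_0$ of some linear space define a pair. Namely, $C_1$ consists of the words $(\phi(g_1),\ldots,\phi(g_n))$ for all linear functionals $\phi$, and $C_2$ of those with $\phi(W_0)=0$. With $U_A$ the span of $\{g_i\mid i\in A\}$ we have
\begin{equation}
\Delta(A)=\dim U_A\cap W_0,\qquad \ell=\Delta([n]). \label{eq:columns}
\end{equation}
Every pair arises in this way with $W_0\subseteq U_{[n]}$. In particular, one more share raises $\Delta$ by $0$ or $1$. The \emph{rank function} of the vectors is $A\mapsto\dim U_A$.

Write $x^+=\max\{x,0\}$ and
\[
e_q(n)=\Bigl\lfloor\sqrt{(n+4)/\log_2q}\Bigr\rfloor .
\]
Note that $e_q(n)=0$ for $q>2^{n+4}$. Our existence proofs use the following standard estimate.

\begin{lemma}\label{lem:random}
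Let $e=e_q(n)$. Over $\F_q$, each of the following statements fails with probability less than $2^{-n-2}$.
\begin{enumerate}
\item A uniformly random $u\times v$ matrix has rank at least $\min\{u,v\}-e$.
\item In a $w$-dimensional space, a fixed $u$-dimensional subspace meets a uniformly random $v$-dimensional subspace in dimension at most $(u+v-w)^++e$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A $u$-dimensional space has at most $4q^{i(u-i)}$ subspaces of dimension $i$, because $\prod_{j\ge1}(1-q^{-j})>1/4$. For 1), assume $u\le v$ and take $i=e+1$. A given $i$-dimensional subspace lies in the left kernel with probability $q^{-iv}$. For 2), take $i=(u+v-w)^++e+1$. A given $i$-dimensional subspace lies in the random one with probability at most $q^{-i(w-v)}$. In both cases the union bound is at most $4q^{-(e+1)^2}<2^{-n-2}$.
\end{IEEEproof}

The next result is needed for Theorem \ref{th:classes}.

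\begin{proposition}[Rado's theorem, defect form]\label{prop:rado}\cite[Chapter 11]{oxley11}
Let vectors with rank function $r$ be split into classes $\Pi_1,\ldots,\Pi_c$, and let $0\le s_j\le|\Pi_j|$. The largest rank of a set having $s_j$ members in each $\Pi_j$ is
\[
\min_{J\subseteq[c]}\Bigl\{r\Bigl(\bigcup_{j\in J}\Pi_j\Bigr)+\sum_{j\notin J}s_j\Bigr\}.
\]
\end{proposition}

The following two are needed for Theorem \ref{th:main}.

\begin{proposition}[Expanders]\label{prop:exp}\cite{py91,dinur07}
There is an absolute constant $d$ such that every finite set is the vertex set of a multigraph of maximum degree at most $d$ with the following property. At least $|U|$ edges leave each set $U$ that contains at most half of the vertices.
\end{proposition}

\begin{proposition}[Linearity test]\label{prop:blr}\cite{blr93}, \cite[Chapter 2]{goldreich17}
Let $f$ be a map between finite abelian groups. If $f(a)+f(b)\ne f(a+b)$ for at most a fraction $\delta<1/6$ of all $(a,b)$, then $f$ differs from some homomorphism on at most a fraction $2\delta$ of its domain.
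\end{proposition}

The last two are used only for Theorem \ref{th:double}. A \emph{linear circuit} consists of binary parity gates. It accepts an input when all its outputs are zero, and its size counts inputs and gates.

\begin{proposition}\label{prop:spielman}\cite{spielman96}
There is $\delta_0>0$ such that, for every $\nu$, some systematic binary linear code of dimension $\nu$ has length $N=O(\nu)$, minimum distance at least $\delta_0N$, and a linear encoding circuit of size $O(\nu)$.
\end{proposition}

\begin{proposition}[Linear proofs of proximity]\label{prop:pcpp}\cite[Theorem 3.3 and Section 8.4]{bghsv06}
For every fixed $\delta>0$ there is a constant $\kappa$ with the following property. Let a linear circuit of size $s$ accept the binary space $\mathcal L$. Then there are an $\F_2$-linear map $\pi$ on $\mathcal L$ and a list of at most $s^{1+o(1)}$ tests, each reading at most $\kappa$ fixed bits of a string $(w,w^*)$, such that
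\begin{enumerate}
\item $(w,\pi(w))$ satisfies every test if $w\in\mathcal L$;
\item $(w,w^*)$ violates at least half of the tests, for every $w^*$, if the relative distance from $w$ to $\mathcal L$ exceeds $\delta$.
\end{enumerate}
\end{proposition}

\section{A Metric for Access Structures}
We first show that RGHW cannot detect the field at positive leakage rate, even if the whole hierarchies of a pair and its dual are examined together. Gorla et al.\ \cite{gorla23} realized a single prescribed hierarchy over large fields. The cases in \cite{matsumoto14,geil15} correspond to hierarchies on the Singleton bound.

\begin{theorem}\label{th:hier}
Let $0\le k_2<k_1\le n$ and $\ell=k_1-k_2$. Take integers
\[
1\le a_1<\cdots<a_\ell\le n-k_2,\quad 1\le b_1<\cdots<b_\ell\le k_1,
\]
and put $a_t=b_t=0$ for $t\le0$. For every prime power $q$ there is a pair in $\F_q^n$ of dimensions $k_1,k_2$ such that, with $e=e_q(n)$,
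\begin{align*}
a_{t-2e}&\le M_t(C_1,C_2)\le a_t,\\
b_{t-2e}&\le M_t(C_2^\perp,C_1^\perp)\le b_t
\end{align*}
for all $1\le t\le\ell$.
\end{theorem}
\begin{IEEEproof}
Split the coordinates into $L=[\ell]$, $J_1$ and $J_2$, where $|J_1|=n-k_1$ and $|J_2|=k_2$. Let $x_t$ have entry $1$ at $t\in L$, independent uniform entries at the first $a_t-t$ coordinates of $J_1$, and zeros elsewhere. Define $y_t$ in the same way from $b_t$ and $J_2$. Let $X$ be the span of the $x_t$ and $Y$ the span of the $y_t$. The matrix $(x_i\cdot y_j)$ is the identity, so
\[
\F_q^n=X\oplus Y^\perp=Y\oplus X^\perp ,
\]
and the inner product pairs $Y^\perp$ and $X^\perp$ perfectly.

Choose a uniform $k_2$-dimensional $C_2\subseteq Y^\perp$ and put $C_1=X\oplus C_2$. Then $C_1^\perp$ is a uniform $(n-k_1)$-dimensional subspace of $X^\perp$, and $C_2^\perp=Y\oplus C_1^\perp$. The dual pair is therefore built in the same way, and we analyze only $(C_1,C_2)$.

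The vectors $x_1,\ldots,x_t$ are independent modulo $C_2$ and are supported in $a_t$ coordinates. Hence $M_t\le a_t$.

For the lower bound, fix $I$, and let $j$ be the number of $t\in[\ell]$ with $a_t\le|I|$. It suffices to show $\dim C_1\cap V_I\le j+2e$ whenever $j<\ell$. In that case
\begin{equation}
|I|-j\le a_{j+1}-(j+1)\le n-k_1. \label{eq:size}
\end{equation}
Put $\xi=\dim X\cap V_I$ and $u=|I\cap L|-j$. We claim $\xi\le j+e$, which is clear if $u\le0$. Otherwise $I\cap L$ contains $u$ indices $t>j$. By (\ref{eq:size}), at least $u$ of the first $a_{j+1}-(j+1)$ coordinates of $J_1$ lie outside $I$. These rows $x_t$ and these coordinates form a uniform $u\times u$ matrix. By Lemma \ref{lem:random} we may assume that its rank is at least $u-e$. Then $\xi\le|I\cap L|-(u-e)=j+e$.

Project $V_I$ to $Y^\perp$ along $X$. The image has dimension $|I|-\xi$, and $C_1$ is the inverse image of $C_2$. Lemma \ref{lem:random} and (\ref{eq:size}) give
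\[
\dim C_1\cap V_I\le\xi+(|I|-\xi-n+k_1)^++e\le j+2e .
\]
For the pair and its dual together we used Lemma \ref{lem:random} at most $2^{n+2}$ times, so some outcome satisfies all the bounds.
\end{IEEEproof}

RGHW records how many shares are needed to obtain information, but not which shares. To take the latter into account we use the following metric, which is in the spirit of Kaced's almost-perfect secret sharing \cite{kaced11}.

\begin{definition}\label{def:tau}
A set $A$ is \emph{forbidden} for a pair if $\Delta(A)=0$, and \emph{qualified} if $\Delta(A)=\ell$. The \emph{access structure} $\Gamma$ of the pair consists of $n$, $\ell$ and these two families of sets. Let $\tau_q(\Gamma)$ be the least $\tau$ for which some pair in $\F_q^n$ of codimension $\ell$ has leakage $\Delta'$ satisfying
\begin{align*}
\Delta'(A)&\le n\tau &&\text{for every forbidden $A$ of $\Gamma$},\\
\Delta'(A)&\ge \ell-n\tau &&\text{for every qualified $A$ of $\Gamma$}.
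\end{align*}
\end{definition}

Thus $\tau_q(\Gamma)$ is the smallest rate of leaked or missing information at which $\Gamma$ can be implemented over $\F_q$. We call it the \emph{error rate}. The implementation may use any $\dim C_2$, and nothing is required of sets that are neither forbidden nor qualified.

\section{Asymptotic Analysis}
Call $\Gamma$ \emph{$c$-partite} if $[n]$ splits into classes $\Pi_1,\ldots,\Pi_c$ such that the \emph{type} $(|A\cap\Pi_j|)_{j\in[c]}$ determines whether $A$ is forbidden and whether it is qualified. Threshold structures are the case $c=1$. The next proof takes generic vectors in one subspace per class, as in \cite{farras12}.

\begin{theorem}\label{th:classes}
Fix a prime $p$, an integer $c$ and $\epsilon>0$. For all sufficiently large $n$, every $c$-partite access structure $\Gamma$ of a pair of length $n$ in characteristic $p$ satisfies $\tau_q(\Gamma)\le\epsilon$ for every power $q$ of $p$.
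\end{theorem}
\begin{IEEEproof}
Extension of scalars preserves $\Delta$, so let $q=p$. Describe the given pair as in (\ref{eq:columns}) with $W_0\subseteq U_{[n]}$. Put $W_j=U_{\Pi_j}$ and $h(J)=\dim\sum_{j\in J}W_j$ for $J\subseteq\{0,\ldots,c\}$. For a type $s$ define
\begin{align*}
\mu_1(s)&=\min_{J\subseteq[c]}\Bigl\{h(J)+\sum_{j\in[c]\setminus J}s_j\Bigr\},\\
\mu_2(s)&=\min_{J\subseteq[c]}\Bigl\{h(J\cup\{0\})+\sum_{j\in[c]\setminus J}s_j\Bigr\}-h(\{0\}).
\end{align*}
The leakage $\Delta(A)$ is the rank of $A$ minus its rank modulo $W_0$. By Proposition \ref{prop:rado}, the maxima of these two ranks over sets of type $s$ are $\mu_1(s)$ and $\mu_2(s)$. A set attaining the first maximum has $\Delta\ge\mu_1-\mu_2$, and a set attaining the second has $\Delta\le\mu_1-\mu_2$. So $\mu_1-\mu_2$ is $0$ on forbidden types and $\ell$ on qualified types.

Consider all points of the cube $[0,1]^{2^{c+1}}$ of the form $h_1/N$, where $N$ is a positive integer and $h_1$ is the dimension function of $c+1$ subspaces over $\F_p$. Restriction of scalars shows that $h/n$ is such a point. Finitely many such points approximate all the others within $\gamma=\epsilon/7$ in every coordinate. Choose one of them near $h/n$ and take the direct sum of $\lfloor n/N\rfloor$ copies of its subspaces. We obtain $\F_p$-spaces $W_0',\ldots,W_c'$ whose dimension function $h'$ satisfies $|h'-h|\le\gamma n+O(1)$. Implied constants depend only on $p$, $c$ and $\epsilon$.

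For each $i\in\Pi_j$ choose $g_i'\in W_j'$ uniformly and independently. Fix $A$ of type $s$, and let $U_j'$ be the span of the $g_i'$ with $i\in A\cap\Pi_j$. For $J\subseteq\{0,j+1,\ldots,c\}$ put
\[
f_j(J)=\dim\Bigl(U_1'+\cdots+U_j'+\sum_{i\in J}W_i'\Bigr).
\]
Condition on the earlier classes, and apply Lemma \ref{lem:random} to the $s_j$ new vectors modulo the other summands. With $e=e_p(n+c)$ it gives
\[
0\le\min\{f_{j-1}(J)+s_j,\ f_{j-1}(J\cup\{j\})\}-f_j(J)\le e .
\]
There are fewer than $2^{n+c+1}$ triples $(A,j,J)$, so some outcome satisfies all these bounds. Iterate them from $f_0=h'$. The pair defined by the $g_i'$ and $W_0'$ then has leakage within $3\gamma n+O(\sqrt n)$ of $\mu_1-\mu_2$ on every set.

Taking $A=[n]$, we see that its codimension is equally close to $\ell$. Correct the codimension by enlarging or shrinking the codes one dimension at a time. By (\ref{eq:leak}) each step changes the leakage by at most one. The final error is at most $6\gamma n+O(\sqrt n)\le\epsilon n$.
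\end{IEEEproof}

We turn to general access structures. We shall build them from systems of equations that cannot be nearly solved in a wrong field.

\begin{definition}\label{def:rigid}
A \emph{system} over $\F_Q$ is a list of $m$ equations together with a solution $x$ in $\F_Q$. Each equation has the form $z_u+z_v=z_w$ or $z_uz_v=z_w$. Equations may be repeated, and $u,v,w$ need not be distinct. An assignment $y$ in $\F_q$ \emph{passes} an equation if it satisfies it and, for each variable $z_i$ in it, $y_i=0$ exactly when $x_i=0$. Otherwise $y$ \emph{fails} it. The system is \emph{$\rho$-rigid} if every assignment in $\F_q$ fails more than $\rho m$ equations whenever $q$ is not a power of $Q$.
\end{definition}

We turn a system into a list of sparse vectors. The construction combines von Staudt's classical encoding of arithmetic by linear dependence with the expander replacement of \cite{py91}.

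Call each of the $3m$ occurrences of a variable a \emph{site}, so that each equation has three sites of its own. Write $x_u$ for the value of $x$ at site $u$. Join the sites of each variable by a graph from Proposition \ref{prop:exp}. In $\F_Q^{6m}$, take a basis with two vectors $\va_u,\vb_u$ for each site $u$. The list $E$ consists of the following vectors, where equal vectors are kept as separate entries.
\begin{enumerate}
\item For each site $u$: $\va_u$, $\vb_u$, $\va_u+\vb_u$, $\va_u+x_u\vb_u$.
\item For each edge $uv$: $\va_u-\va_v$, $\vb_u-\vb_v$.
\item For each sum equation, with sites $u,v,w$:\\ $\vb_u-\vb_w$, $\vb_v-\vb_w$, $\va_u+\va_v-\va_w$.
\item For each product equation, with sites $u,v,w$:\\ $\va_u-\va_w$, $\vb_u+\va_v$, $\vb_v-\vb_w$.
\end{enumerate}
The vectors in 2)--4) are the \emph{links} of the edge or equation. Each vector is nonzero and involves at most three sites. Each site is involved in at most $D=2d+7$ vectors. Let $r$ be the rank function of $E$.

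Knowing $r$ only up to a large error says nothing directly about small sets. The key step is that most small sets recover their exact ranks in a suitable quotient. The greedy choice of that quotient resembles the conditioning used in correlation rounding \cite{rt12}.

\begin{lemma}\label{lem:decode}
Let vectors over $\F_q$, indexed by $E$, have a rank function $r'$ with $|r'(S)-r(S)|\le\eta$ for all $S\subseteq E$. Then some assignment in $\F_q$ fails at most $54(2d+1)\eta$ equations.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a quotient with exact local ranks.} Call $S$ \emph{remote} from $Z\subseteq E$ if $|S|\le6$ and no site is involved in both $S$ and $Z$. Then $r(Z\cup S)=r(Z)+r(S)$. Write $r'(S\mid Z)=r'(Z\cup S)-r'(Z)$.

Start from $Z=\emptyset$. As long as some remote $S$ has $r'(S\mid Z)>r(S)$, add $S$ to $Z$. Each addition raises $r'(Z)-r(Z)$ by at least one, so there are at most $\eta$ of them. Afterwards, as long as some remote $S$ has $r'(S\mid Z)<r(S)$, add $S$ to $Z$. Each addition lowers $r'(Z)-r(Z)$ by at least one, so there are at most $2\eta$ of them.

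A set remote from the final $Z$ was also remote at the end of the first phase, and $r'(S\mid Z)$ cannot increase when $Z$ grows. Hence $r'(S\mid Z)=r(S)$ for every $S$ remote from the final $Z$.

The set $Z$ involves at most $3\eta\cdot6\cdot3=54\eta$ sites. Call the other sites \emph{good}. Pass to the quotient of the $\F_q$-space by the span of $Z$, and mark the vectors there by primes. Any set of at most six vectors that involves only good sites now has the same rank over both fields.

\emph{Step 2: values at good sites.} Let $u$ be good. The first three vectors of $u$ form a minimal dependent set. Rescale $\va_u'$ and $\vb_u'$ so that the third is $\va_u'+\vb_u'$. The fourth lies in their span and is independent of $\vb_u'$, so it can be rescaled to $\va_u'+y_u\vb_u'$ with $y_u\in\F_q$. Comparing it with $\va_u'$ shows that $y_u=0$ exactly when $x_u=0$.

Take an edge or an equation all of whose sites are good. The vectors $\va'$ and $\vb'$ of these sites are independent. Each link forms a minimal dependent set with the basis vectors occurring in it, so its primed version combines the corresponding primed vectors with nonzero coefficients. Consider one vector $\va_i'+\xi_i\vb_i'$ for each of the sites $i$. We compute when these are dependent modulo the links. All coefficients $\alpha_j,\beta_j$ below are nonzero.

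For an edge, the links give $\va_u'=\alpha_1\va_v'$ and $\vb_u'=\beta_1\vb_v'$. The condition for dependence is
\begin{equation}
\xi_v=(\beta_1/\alpha_1)\xi_u. \label{eq:edge}
\end{equation}
For a sum, they give $\vb_u'=\beta_1\vb_w'$, $\vb_v'=\beta_2\vb_w'$ and $\va_w'=\alpha_1\va_u'+\alpha_2\va_v'$. In the basis $\va_u',\va_v',\vb_w'$ the three vectors are $(1,0,\beta_1\xi_u)$, $(0,1,\beta_2\xi_v)$ and $(\alpha_1,\alpha_2,\xi_w)$. The condition is
\begin{equation}
\xi_w=\alpha_1\beta_1\xi_u+\alpha_2\beta_2\xi_v. \label{eq:sum}
\end{equation}
For a product, they give $\va_w'=\alpha_1\va_u'$, $\vb_u'=-\beta_1\va_v'$ and $\vb_v'=\beta_2\vb_w'$. The three vectors are $(1,-\beta_1\xi_u,0)$, $(0,1,\beta_2\xi_v)$ and $(\alpha_1,0,\xi_w)$. The condition is
\begin{equation}
\xi_w=\alpha_1\beta_1\beta_2\,\xi_u\xi_v. \label{eq:prod}
\end{equation}

The same computations hold in $E$ with all coefficients equal to one. Together with the links, each dependence concerns at most six vectors. It therefore transfers from $E$ to the primed vectors, the values $0,1,x_i$ of $\xi_i$ corresponding to $0,1,y_i$.

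Use the values $(1,1)$ in (\ref{eq:edge}), $(1,0,1)$ and $(0,1,1)$ in (\ref{eq:sum}), and $(1,1,1)$ in (\ref{eq:prod}). They show, respectively, that $\beta_1/\alpha_1=1$, that $\alpha_1\beta_1=\alpha_2\beta_2=1$, and that $\alpha_1\beta_1\beta_2=1$. Now use the values $x_i$. They give $y_u=y_v$ for the edge, $y_u+y_v=y_w$ for the sum, and $y_uy_v=y_w$ for the product.

\emph{Step 3: values of the variables.} Put $y_u=0$ at the sites that are not good. At most $54d\eta$ edges have different values at their two ends. Assign to each variable a most frequent value among its sites. Any other value occupies at most half of those sites, so Proposition \ref{prop:exp} applies to the sites carrying it. An edge is counted at most twice, so at most $108d\eta$ sites disagree with their variables. An equation is passed if its three sites are good and agree with their variables. Each site belongs to one equation, so at most $54\eta+108d\eta$ equations fail.
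\end{IEEEproof}

Next we encode $r$ by forbidden and qualified sets alone.

\begin{lemma}\label{lem:access}
There is an absolute constant $K$ such that every $\rho$-rigid system of $m$ equations over $\F_Q$ yields $\Gamma$ with $\ell=6m$, $n\le Km$, and the following properties.
\begin{enumerate}
\item If $q$ is a power of $Q$, then $\tau_q(\Gamma)\le e_q(n)/n$. If also $q>2^{n+4}$, then $\Gamma$ is the access structure of a pair over $\F_q$.
\item If $q$ is not a power of $Q$, then $\tau_q(\Gamma)\ge\rho/K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\ell=6m=r(E)$. The participants are $E$ and a further set $H$ of size $2\ell$, so $n\le(3D+12)m$. Put
\[
\sigma(A)=r(A\cap E)+|A\cap H| .
\]
Declare $A$ forbidden if $\sigma(A)\le\ell$, and qualified if $\sigma(A)\ge2\ell$.

1) Let $e=e_q(n)$. Give the members of $H$ the standard basis of $\F_q^{2\ell}$. Give the members of $E$ their images under a uniform injective linear map $\F_q^\ell\to\F_q^{2\ell}$. Independently, choose a uniform $\ell$-dimensional $W_0\subset\F_q^{2\ell}$. The resulting pair has codimension $\ell$. Apply Lemma \ref{lem:random} twice for each $A$. Some outcome satisfies
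\begin{gather*}
0\le\min\{\sigma(A),2\ell\}-\dim U_A\le e,\\
0\le\Delta(A)-(\dim U_A-\ell)^+\le e
\end{gather*}
for all $A$. Thus $\Delta\le e$ on forbidden sets and $\Delta\ge\ell-e$ on qualified sets. If $e=0$, then $\Delta(A)=(\min\{\sigma(A),2\ell\}-\ell)^+$, and the access structure is exactly $\Gamma$.

2) Take a pair over $\F_q$ attaining $t=n\tau_q(\Gamma)$, and let $\Delta$ be its leakage. Fix $T\subset H$ with $|T|=\ell$, and let $S\subseteq E$. Removing $r(S)$ members of $T$ from $S\cup T$ gives a forbidden set. Adding $\ell-r(S)$ members of $H\setminus T$ gives a qualified set. Since one share changes $\Delta$ by at most one,
\begin{equation}
|\Delta(S\cup T)-r(S)|\le t. \label{eq:pin}
\end{equation}
For $j=1,2$ put
\[
r_j(S)=\dim P_{S\cup T}C_j-\dim P_TC_j .
\]
This is the rank function of the columns of a generator matrix of $C_j$, taken modulo the columns in $T$. By (\ref{eq:leak}), (\ref{eq:pin}) and $0\le\Delta(T)\le t$,
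\begin{equation}
r(S)-2t\le r_1(S)-r_2(S)\le r(S)+t. \label{eq:diff}
\end{equation}

We show that $r_2$ is small. Choose $B\subseteq E$ with $r_2(B)=|B|=r_2(E)$. Since $r_1(B)\le|B|$, (\ref{eq:diff}) gives $r(B)\le2t$. A vector of $E$ shares a site with at most $3D$ vectors, itself included. So $B$ contains at least $|B|/(3D)$ vectors on pairwise disjoint sets of sites, and these are independent over $\F_Q$. Hence $r_2(E)=|B|\le6Dt$.

Now (\ref{eq:diff}) gives $|r_1-r|\le(6D+1)t$ on all subsets of $E$. By Lemma \ref{lem:decode} and rigidity,
\[
54(2d+1)(6D+1)t>\rho m\ge\rho n/(3D+12).
\]
We may take $K=54(2d+1)(6D+1)(3D+12)$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
There is an absolute constant $\epsilon_0>0$ with the following property. For every prime power $Q$ there are arbitrarily long pairs, over finite extensions of $\F_Q$, whose access structures $\Gamma$ satisfy
\begin{align*}
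\tau_q(\Gamma)&\le\sqrt{n+4}/n &&\text{if $q$ is a power of $Q$},\\
\tau_q(\Gamma)&\ge\epsilon_0 &&\text{for every other prime power $q$}.
\end{align*}
One of these pairs has length $n=O(Q^2)$.
\end{theorem}
\begin{IEEEproof}
Take a variable $z_a$ for each $a\in\F_Q$, the solution $x_a=a$, and the $2Q^2$ equations
\[
z_a+z_b=z_{a+b},\qquad z_az_b=z_{ab}\qquad(a,b\in\F_Q).
\]
We show that this system is $1/60$-rigid. Repeating the whole list preserves rigidity, so Lemma \ref{lem:access} then gives the theorem with $\epsilon_0=1/(60K)$.

Let an assignment $y$ in $\F_q$ fail at most $Q^2/30$ equations. By Proposition \ref{prop:blr} there is an additive $\varphi\colon\F_Q\to\F_q$ with $y_a\ne\varphi(a)$ for at most $Q/15$ elements $a$.

The map $(a,b)\mapsto\varphi(a)\varphi(b)-\varphi(ab)$ is additive in each argument. It can be nonzero only if $a\neq0$ and either the product equation fails or $y$ differs from $\varphi$ at $a$, $b$ or $ab$. For fixed $a\ne0$ the product $ab$ is uniform when $b$ is. So the map is nonzero on at most a fraction $1/30+3/15<1/4$ of all $(a,b)$. A nonzero additive map is nonzero on at least half of its domain, and hence a nonzero biadditive map on at least a quarter. Therefore $\varphi$ is multiplicative.

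If $a\ne0$ and $y_a=0$, then the $Q$ sum equations indexed by $(a,b)$ all fail. There are at most $Q/30$ such $a$. Since $Q-1>Q/30+Q/15$, the map $\varphi$ is not zero. It is thus an embedding of fields, and $q$ is a power of $Q$.
\end{IEEEproof}

\begin{remark}
These schemes are asymptotically good. Their secret rate $\ell/n$ is at least $6/K$. Every set of at most $\ell$ participants is forbidden, and every set of at least $n-\ell$ participants is qualified, because $\sigma([n])=3\ell$. Their RGHW hierarchies can be reproduced over $\F_2$ up to $O(\sqrt n)$ symbols by Theorem \ref{th:hier}, although for $Q>2$ their access structures cannot.
\end{remark}

Theorem \ref{th:main} forces a field of size $\Omega(\sqrt n)$. We can force a much larger one by testing a single Frobenius equation instead of the whole addition and multiplication tables. The passage from binary tests to $\F_q$-valued words below is in the style of tests for interleaved codes \cite{ames17}.

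\begin{theorem}\label{th:double}
There is an absolute constant $\epsilon_1>0$ with the following property. For every sufficiently large $\nu$ and $Q=2^{2^\nu-1}$, there is a pair over $\F_Q$ of length $n=\nu^{1+o(1)}$ whose access structure satisfies $\tau_q(\Gamma)\ge\epsilon_1$ unless $q$ is a power of $Q$. In particular,
\[
\tau_q(\Gamma)<\epsilon_1\ \Longrightarrow\ \log_2\log_2q\ge n^{1-o(1)} .
\]
\end{theorem}
\begin{IEEEproof}
Since $Q>2^{n+4}$ for large $\nu$, by Lemma \ref{lem:access} it suffices to find a $\rho$-rigid system over $\F_Q$ with $\nu^{1+o(1)}$ equations and an absolute $\rho>0$.

Let $\Omega$ be the companion matrix of a primitive binary polynomial of degree $\nu$. Then $\Omega$ has order $2^\nu-1$, and $\Omega^j-1$ is invertible unless $2^\nu-1$ divides $j$. Write $\vv^{(2)}$ for the coordinatewise square of $\vv$, and consider
\begin{equation}
\vv^{(2)}=\Omega\vv,\qquad \vv\ne0. \label{eq:frob}
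\end{equation}
A solution over $\F_{2^j}$ satisfies $\vv=\Omega^j\vv$, so $2^j$ is a power of $Q$. Conversely, let $\theta$ generate a normal basis of $\F_Q$ over $\F_2$, and let $0\ne\vv_1\in\F_2^\nu$. As in the proof of Hilbert's Theorem 90,
\[
\vv_0=\sum_{i=0}^{2^\nu-2}\theta^{2^i}\Omega^{-i}\vv_1
\]
solves (\ref{eq:frob}) over $\F_Q$.

\emph{The system.} Let $G$ be the $N\times\nu$ encoding matrix from Proposition \ref{prop:spielman}. Its code has minimum distance at least $\delta_0N$ over every extension of $\F_2$. The space
\[
\mathcal L=\{(G\vv,G\Omega\vv)\mid\vv\in\F_2^\nu\}\subset\F_2^{2N}
\]
has minimum distance at least $2\delta_0N$. It is accepted by a linear circuit of size $O(\nu)$, which reads $\vv$ from the systematic positions and recomputes both halves. Apply Proposition \ref{prop:pcpp} with $\delta=\delta_0/6$.

Replace each test by the requirement that its bits lie in the corresponding projection of the linear space $\{(w,\pi(w))\mid w\in\mathcal L\}$. This can only strengthen the test, and property 1) of the proposition is kept. Each test now consists of at most $\kappa$ parity checks on at most $\kappa$ bits. Introduce new variables for partial sums, and write $z=0$ as $z+z=z$. Each test becomes at most $\kappa^2$ sum equations. Let $\Sigma_1$ be the resulting list, and let $z_1,\ldots,z_{2N}$ be its variables for $w$. It has two properties.
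\begin{itemize}
\item Every word of $\mathcal L$ extends to a binary solution. By linearity $(G\vv_0,G\Omega\vv_0)$ extends to a solution $x$ in $\F_Q$.
\item If a binary assignment violates less than a fraction $1/(2\kappa^2)$ of $\Sigma_1$, then its first $2N$ values are within distance $2\delta N$ of $\mathcal L$.
\end{itemize}

Let $\Sigma_2$ be the list $z_iz_i=z_{N+i}$ for $i\in[N]$. It is satisfied by $x$, because $G$ is binary and $\vv_0$ solves (\ref{eq:frob}). Let $\Sigma_3$ be the single equation $z+z=z'$ in two new variables, with solution $(z,z')=(1,0)$.

Let $m_0$ be the largest of the three lengths. Repeat each list as a whole until its length is between $m_0$ and $2m_0$, and concatenate. The system has $m=\nu^{1+o(1)}$ equations, and $m\le6m_0$. Fix $\rho>0$ with $6\rho<\min\{\delta,1/(2\kappa^2)\}$.

\emph{Rigidity.} Let an assignment $y$ in $\F_q$ fail at most $\rho m$ equations. It fails at most a fraction $6\rho$ of each list. In particular it passes $\Sigma_3$, so $\F_q$ has characteristic two.

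Let $\bar y=(y_1,\ldots,y_{2N})$. For every $\F_2$-linear $\lambda\colon\F_q\to\F_2$, the binary assignment $\lambda(y)$ satisfies each equation of $\Sigma_1$ that $y$ does. So $\lambda(\bar y)$ is within distance $2\delta N$ of a unique $c_\lambda\in\mathcal L$. The word $c_{\lambda+\lambda'}-c_\lambda-c_{\lambda'}$ has weight at most $6\delta N<2\delta_0N$, and hence is zero. Thus $\lambda\mapsto c_\lambda$ is linear. This means that $c_\lambda=\lambda(\bar c)$ for all $\lambda$, where $\bar c=(G\vv,G\Omega\vv)$ for some $\vv\in\F_q^\nu$.

A nonzero element of $\F_q$ is sent to $1$ by half of the functionals $\lambda$. Averaging over $\lambda$ shows that $\bar y$ and $\bar c$ differ in at most $4\delta N$ coordinates. So $\bar c$ passes all but at most $5\delta N<\delta_0N$ of the $N$ equations of $\Sigma_2$.

It follows that $G(\vv^{(2)}-\Omega\vv)$ has weight less than $\delta_0N$, and so $\vv^{(2)}=\Omega\vv$. Moreover $G\vv_0$ has weight at least $\delta_0N$, so $\bar c$ passes the $i$-th equation for some $i$ with $x_i\ne0$. Then $(G\vv)_i\ne0$. Hence $\vv$ solves (\ref{eq:frob}), and $q$ is a power of $Q$.
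\end{IEEEproof}

\section{Conclusion}
For nested pairs of linear codes, a positive leakage rate removes the field from the RGHW hierarchies. For access structures with boundedly many classes it allows the prime field to be used. For general access structures it does not help: an absolute constant error rate can force any prescribed subfield, and can force a field of size $2^{2^{n^{1-o(1)}}}$. We have not tried to optimize the constants $\epsilon_0$ and $\epsilon_1$, which are small. Our lower bounds do not cover nonlinear schemes or linear schemes with several symbols per share. We do not know whether such schemes can approximate every pair with a share size that depends only on the error rate.

\end{document}
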